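# Semismoothness of Every Order for the Vector-Valued Functions Associated with Circular Cones and for Spectral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f:\mathbb R\to\mathbb R$ induces a map $f^{\mathcal L_\theta}$ on $\mathbb R^n$ through the spectral decomposition attached to the circular cone $\mathcal L_\theta$. Zhou and Chen showed that $\rho$-order semismoothness of $f$ gives $\min\{1,\rho\}$-order semismoothness of $f^{\mathcal L_\theta}$. We decide exactly when the order can exceed one. For $n\ge3$, $\rho>1$, and $z$ off the axis of the cone, $f^{\mathcal L_\theta}$ is $\rho$-order semismooth at $z$ if and only if $f$ is $\rho$-order semismooth at both spectral values of $z$ and a single line is tangent to the graph of $f$ at both of them. This follows from a two-sided local estimate for the semismoothness residual of the spectral operator generated by a locally Lipschitz symmetric map on a Cartan subspace. That class includes spectral operators of Hermitian and rectangular matrices and Löwner operators on Euclidean Jordan algebras. For all these operators we characterize $\rho$-order semismoothness and $\rho$-order $B$-differentiability for every $\rho>0$; the earlier characterizations valid at all points require $\rho\le1$. We also prove that $f$ and $f^{\mathcal L_\theta}$ have the same global Hölder constant for every angle $\theta$.

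## 1. Introduction

For $n\ge2$ and $\theta\in(0,\pi/2)$, the circular cone is
$$\mathcal L_\theta=\{z=(z_1,z_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|z\|\cos\theta\le z_1\}.$$
The angle $\theta=\pi/4$ gives the second-order cone. By [2], each $z$ decomposes as $z=\lambda_1(z)u_z^1+\lambda_2(z)u_z^2$, where
$$\begin{aligned}\lambda_1(z)&=z_1-\|z_2\|\cot\theta,& u_z^1&=\sin\theta\,(\sin\theta,\,-\cos\theta\,\bar z_2),\\ \lambda_2(z)&=z_1+\|z_2\|\tan\theta,& u_z^2&=\cos\theta\,(\cos\theta,\,\sin\theta\,\bar z_2).\end{aligned}\tag{1}$$
Here $\bar z_2=z_2/\|z_2\|$ if $z_2\neq0$, and $\bar z_2$ is an arbitrary unit vector otherwise. Given $f:\mathbb R\to\mathbb R$, put
$$f^{\mathcal L_\theta}(z)=f(\lambda_1(z))u_z^1+f(\lambda_2(z))u_z^2.\tag{2}$$

The order of semismoothness of such maps controls the local speed of the nonsmooth Newton method [4]. Semismoothness itself passes between $f$ and $f^{\mathcal L_\theta}$ by [3]. Concerning the order, Zhou and Chen [1, Theorem 9] proved the following for $\rho>0$:

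- (a) if $f$ is $\rho$-order semismooth at $\lambda_1(z)$ and $\lambda_2(z)$, then $f^{\mathcal L_\theta}$ is $\min\{1,\rho\}$-order semismooth at $z$;
- (b) if $f^{\mathcal L_\theta}$ is $\rho$-order semismooth at $z$, then so is $f$ at both spectral values;
- (c) the converse of (b) holds when $z_2=0$.

The same bound $\min\{1,\rho\}$ appears for second-order cones [5] and symmetric matrices [6]; see also [7], and [8] for Euclidean Jordan algebras. For matrices, the most general results known to us are those of Ding, Sun, Sun, and Toh [9]. They show, for $0<\rho\le1$, that $\rho$-order G-semismoothness and $\rho$-order $B$-differentiability pass in both directions between a spectral operator and its generating vector map. These results do not say what happens for $\rho>1$ at a general point.

This paper settles that range. We work with spectral operators $F$ generated by a symmetric map $g$ on a Cartan subspace, a setting that contains all the operators above. Our results are as follows.

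- (i) If $g$ is Lipschitz near the base point, then the semismoothness residual of $F$ on small balls is bounded above and below by that of $g$ plus an explicit defect. The bounds hold up to a doubling of the radius, with constants independent of $g$ (Theorem 7).
- (ii) This gives necessary and sufficient conditions for $\rho$-order semismoothness and for $\rho$-order $B$-differentiability of $F$, for every $\rho>0$ (Theorems 8 and 12). For circular cones, the semismoothness criterion becomes the common tangent condition in the abstract (Corollary 9).
- (iii) For $\rho>1$ the two criteria differ. A map $g$ that is semismooth of every order can generate an operator whose exact order of semismoothness is any prescribed number in $[1,\infty)$ (Example 13).
- (iv) The global Hölder constants of $f$ and $f^{\mathcal L_\theta}$ are equal (Theorem 3). This sharpens [1, Theorem 7].

We close this section with notation. We write $e=(1,0,\dots,0)$, and $\mathbb B(x,r)$ is the open ball. For a map $H$ between Euclidean spaces, $\nabla H$ is the derivative, $H'(x;d)$ is the directional derivative, and $\partial H$ is Clarke's generalized Jacobian. Let $\rho>0$ and $\nu\in(0,1]$.

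- (a) The Hölder constant of $H$ is $[H]_\nu=\sup_{x\ne y}\|H(x)-H(y)\|/\|x-y\|^\nu$.
- (b) $H$ is *$\rho$-order $B$-differentiable* at $x$ if it is Lipschitz near $x$, directionally differentiable at $x$, and $H(x+h)-H(x)-H'(x;h)=O(\|h\|^{1+\rho})$.
- (c) $H$ is *$\rho$-order semismooth* at $x$ if it is Lipschitz near $x$, directionally differentiable at $x$, and $H(x+h)-H(x)-Vh=O(\|h\|^{1+\rho})$ uniformly in $V\in\partial H(x+h)$.
- (d) If $H$ is Lipschitz on $\mathbb B(x,r)$, its *residual* at $x$ is
$$\sigma_H(r)=\sup\{\|H(y)-H(x)-V(y-x)\|\mid y\in\mathbb B(x,r),\ V\in\partial H(y)\}.\tag{3}$$

We use two standard facts about locally Lipschitz maps.

- (N1) $\partial H$ is unchanged if the differentiability points in its definition must avoid a given null set [10]. Hence suprema such as (3), of continuous expressions convex in $V$, can be computed with $V=\nabla H(y)$ and $y$ outside any null set.
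- (N2) $\partial H$ is upper semicontinuous, and $H(y)-H(y')$ lies in the convex hull of the vectors $V(y-y')$ with $V\in\partial H(y'')$ and $y''\in[y,y']$ [11, Section 2.6].

## 2. Spectral Operators, Strict Continuity, and Hölder Continuity

We first describe the setting, which follows the Lie-theoretic approach of Lewis [12]. Let $\mathbb E$ be a Euclidean space, and let $K$ be a compact group of orthogonal maps of $\mathbb E$ with Lie algebra $\mathfrak k$. Let $\Sigma\subset\mathbb E$ be a subspace, and let $\mathcal R\subset\Sigma$ be a finite set of pairwise nonparallel unit vectors, called *roots*. Write $\alpha(y)=\langle\alpha,y\rangle$ and $s_\alpha y=y-2\alpha(y)\alpha$. We assume the following throughout.

**(S1)** The reflections $s_\alpha$ permute $\pm\mathcal R$ and generate a finite group $W$ acting on $\Sigma$. Each $K$-orbit meets $\Sigma$ in exactly one $W$-orbit. For a closed chamber $\mathcal C$ of $W$, the map $\gamma$ sending $Y$ to the unique point of $KY\cap\mathcal C$ is nonexpansive.

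**(S2)** There are an orthogonal decomposition $\Sigma^\perp=\bigoplus_{\alpha\in\mathcal R}\mathbb E_\alpha$ and a linear map $v\mapsto A_v$ from $\Sigma^\perp$ to $\mathfrak k$ such that
$$A_vy=\sum_\alpha\alpha(y)v_\alpha,\qquad \mathfrak ky=\bigoplus_{\alpha(y)\ne0}\mathbb E_\alpha\qquad(y\in\Sigma),\tag{4}$$
where $v_\alpha$ is the component of $v$ in $\mathbb E_\alpha$. Each $\mathbb E_\alpha$ contains a unit vector $v$ with $A_vv=-\alpha$.

**(S3)** Let $\mathcal R^1,\mathcal R^2,\dots$ be the connected components of $\mathcal R$, where two roots are adjacent if they are not orthogonal. Each subspace $\mathbb E^j=\operatorname{span}\mathcal R^j\oplus\bigoplus_{\alpha\in\mathcal R^j}\mathbb E_\alpha$ is $K$-invariant. The group $K$ acts trivially on the orthogonal complement $\mathbb E^0\subset\Sigma$ of their sum.

For a unit vector $v\in\mathbb E_\alpha$ with $A_vv=-\alpha$, formula (4) gives
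$$\exp(tA_v)y=y+\alpha(y)\big[(\cos t-1)\alpha+(\sin t)v\big]\qquad(y\in\Sigma).\tag{5}$$
Taking $t=\pi$ shows that every element of $W$ is the restriction of an element of $K$.

For circular cones these assumptions are immediate. If $n\ge3$, let $K=SO(n-1)$ act on $z_2$, let $\alpha$ be a unit vector orthogonal to $e$, and take
$$\Sigma=\operatorname{span}\{e,\alpha\},\quad \mathcal R=\{\alpha\},\quad \gamma(z)=z_1e+\|z_2\|\alpha,\quad A_v=v\alpha^T-\alpha v^T.$$
If $n=2$, take $K$ trivial, $\Sigma=\mathbb R^2$, and $\mathcal R=\emptyset$.

More generally, let $\mathfrak k_0\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra, with involution $\vartheta$ and maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Take $\mathbb E=\mathbb R^l\oplus\mathfrak p$ and $\Sigma=\mathbb R^l\oplus\mathfrak a$. Let $K$ be the connected group generated by $\operatorname{ad}\mathfrak k_0$, acting trivially on $\mathbb R^l$, and let $\mathcal R$ consist of the normalized positive restricted roots. Then (S1) follows from the conjugacy of Cartan subspaces and Kostant's convexity theorem. Properties (S2) and (S3) express the restricted root space decomposition: for $X$ in a restricted root space and $v=X-\vartheta X$, the operator $A_v$ is a multiple of $\operatorname{ad}(X+\vartheta X)$. See [13, Chapter VI], [14], and [12]. This covers the following spaces and their Cartesian products.

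- *Simple Euclidean Jordan algebras of rank $m$* [15], including symmetric and Hermitian matrices. A Jordan frame identifies $\Sigma$ with $\mathbb R^m$, and the roots are $(e_i-e_j)/\sqrt2$, $i<j$.
- *Real or complex $m\times n$ matrices, $m\le n$.* Here $\Sigma\cong\mathbb R^m$ consists of the real diagonal matrices. The roots are $(e_i\pm e_j)/\sqrt2$, $i<j$, together with the $e_i$ except in the real square case.

Call $g:\Sigma\to\Sigma$ *symmetric* if $g(wy)=wg(y)$ for all $w\in W$ and $y\in\Sigma$. For such a map, $\alpha(y)=0$ implies $\alpha(g(y))=0$.

**Lemma 1.** *If $g$ is symmetric, there is a unique map $F:\mathbb E\to\mathbb E$ with*
$$F(ky)=kg(y)\qquad(k\in K,\ y\in\Sigma).\tag{6}$$

*Proof.* Since elements of $W$ extend to elements of $K$, it suffices by (S1) to show that $ky=y$ with $y\in\mathcal C$ implies $kp=p$, where $p=g(y)$. Every root vanishing at $y$ vanishes at $p$, so $y\pm tp\in\mathcal C$ for small $t>0$. As $\gamma$ is nonexpansive,
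$$2t\|p\|\le\|k(y+tp)-(y-tp)\|=t\|kp+p\|.$$
This forces $kp=p$. ∎

We call $F$ the *spectral operator* generated by $g$. The map $f^{\mathcal L_\theta}$ is the spectral operator generated by its restriction to $\Sigma$. The operators of [5–9] are also of the form (6).

From now on, $g$ is symmetric and $F$ is given by (6). The local properties of $F$ are the same at all points of a $K$-orbit. We therefore fix a base point $x\in\Sigma$ and choose $\mathcal C$ to contain it, so that
$$\|\gamma(Y)-x\|\le\|Y-x\|\qquad(Y\in\mathbb E).\tag{7}$$
A root $\alpha$ is *active* if $\alpha(x)\ne0$. Let $\delta$ be half the least value of $|\alpha(x)|$ over the active roots, with $\delta=1$ if there are none. Write $\mathbb B_\Sigma(x,r)=\mathbb B(x,r)\cap\Sigma$, and define the divided differences
$$c_\alpha(y)=\frac{\alpha(g(y))}{\alpha(y)}\qquad(\alpha(y)\ne0).$$
A point $y\in\Sigma$ is *regular* if no root vanishes at it. By (4), the orbits of the nonregular points make up the set
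$$Z=\{Y\in\mathbb E\mid\dim\mathfrak kY<\dim\Sigma^\perp\}.$$
This is a proper algebraic subset of $\mathbb E$, and hence a null set.

The next lemma is the familiar divided-difference formula, together with its usual consequence; compare [1, 9].

**Lemma 2.** *The following statements hold.*

*(a) Let $y\in\Sigma$ be regular and $k\in K$. Then $F$ is differentiable at $ky$ if and only if $g$ is differentiable at $y$. In that case $\nabla F(ky)=k\nabla F(y)k^{-1}$ and*
$$\nabla F(y)h=\nabla g(y)h_\Sigma+\sum_\alpha c_\alpha(y)h_\alpha,\tag{8}$$
*where $h_\Sigma$ is the component of $h$ in $\Sigma$.*

*(b) For $0<r\le\delta$, $F$ is Lipschitz on $\mathbb B(x,r)$ if and only if $g$ is Lipschitz on $\mathbb B_\Sigma(x,r)$.*

*Proof.* (a) By (4), the map $(v,y')\mapsto\exp(A_v)y'$ from $\Sigma^\perp\times\Sigma$ to $\mathbb E$ is a local diffeomorphism at $(0,y)$. In this chart $F$ takes the value $\exp(A_v)g(y')$. Differentiating, and using $F\circ k=k\circ F$, proves (a).

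(b) Necessity is clear because $g=F|_\Sigma$. Conversely, let $g$ have Lipschitz constant $L$ on $\mathbb B_\Sigma(x,r)$. By (7) and the compactness of $K$, $F$ is continuous on $\mathbb B(x,r)$. By the chart in (a), it is locally Lipschitz on $\mathbb B(x,r)\setminus Z$.

For active $\alpha$, the function $c_\alpha$ is bounded on $\mathbb B_\Sigma(x,r)$. For inactive $\alpha$, the reflection $s_\alpha$ preserves this ball, and
$$g(y)-g(s_\alpha y)=c_\alpha(y)(y-s_\alpha y).\tag{9}$$
Hence $|c_\alpha(y)|\le L$. By (8), $\nabla F$ is therefore bounded on $\mathbb B(x,r)\setminus Z$ wherever it exists. A segment with an endpoint outside $Z$ meets $Z$ in finitely many points, so $F$ has a uniform Lipschitz constant along all such segments in the ball. Continuity completes the proof. ∎

For circular cones, the global continuity estimates hold with no loss in the constant.

**Theorem 3.** *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Then $|f(s)-f(t)|\le\omega(|s-t|)$ for all $s,t\in\mathbb R$ if and only if*
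$$\|f^{\mathcal L_\theta}(z)-f^{\mathcal L_\theta}(y)\|\le\omega(\|z-y\|)\qquad\text{for all }z,y\in\mathbb R^n.$$
*In particular, $[f^{\mathcal L_\theta}]_\nu=[f]_\nu$ for all $\nu\in(0,1]$, $\theta\in(0,\pi/2)$, and $n\ge2$.*

*Proof.* "$\Leftarrow$" This follows from $f^{\mathcal L_\theta}(te)=f(t)e$.

"$\Rightarrow$" By (1), the vectors $u_z^1,u_z^2$ are orthogonal, their sum is $e$, and their squared norms add up to $1$. We treat two special cases first.

*Case 1: $f$ is $b$-Lipschitz.* For fixed spectral values of $z$ and $y$, the quantity
$$\|f^{\mathcal L_\theta}(z)-f^{\mathcal L_\theta}(y)\|^2-b^2\|z-y\|^2$$
is an affine function of $\langle\bar z_2,\bar y_2\rangle\in[-1,1]$. To see that it is nonpositive, we may thus assume $\bar y_2=\pm\bar z_2$. If $\bar y_2=\bar z_2$, the two points share their spectral vectors, and the claim follows from orthogonality. If $\bar y_2=-\bar z_2$, the segment $[z,y]$ meets the axis at a point that shares spectral vectors with each endpoint, and we add the two estimates. So $f^{\mathcal L_\theta}$ is $b$-Lipschitz.

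*Case 2: $0\le f\le a$.* Then
$$\Big\|f^{\mathcal L_\theta}(z)-\frac a2e\Big\|^2=\sum_{i=1}^2\Big(f(\lambda_i(z))-\frac a2\Big)^2\|u_z^i\|^2\le\frac{a^2}4.$$
So the range of $f^{\mathcal L_\theta}$ has diameter at most $a$.

In general, fix $z\ne y$. Choose $a,b\ge0$ with $\omega(t)\le a+bt$ for all $t\ge0$ and with equality at $t=\|z-y\|$. The function $f_1(t)=\inf_s\{f(s)+b|t-s|\}$ is $b$-Lipschitz, and $f_2=f-f_1$ takes values in $[0,a]$. Since (2) is linear in $f$, the two cases give
$$\|f^{\mathcal L_\theta}(z)-f^{\mathcal L_\theta}(y)\|\le b\|z-y\|+a=\omega(\|z-y\|).\qquad∎$$

*Remark 4.* The constant obtained in the proof of [1, Theorem 7] is unbounded as $\theta$ tends to $0$ or $\pi/2$. Earlier Hölder estimates for matrices and second-order cones are in [16, 17]. Case 1 is due to [3]. The splitting $f=f_1+f_2$ is a classical device of real interpolation theory.

## 3. $\rho$-Order Semismoothness

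We begin by reducing semismoothness to the size of the residual. The following observation is standard in the spirit of [4].

**Lemma 5.** *Let $H$ be Lipschitz near $x$, and let $\rho>0$. Then $H$ is $\rho$-order semismooth at $x$ if and only if $\sigma_H(r)=O(r^{1+\rho})$. In that case $H$ is $\rho$-order $B$-differentiable at $x$.*

*Proof.* Necessity is immediate. Conversely, for a unit vector $d$ put $q(t)=(H(x+td)-H(x))/t$. By (N2), the derivative of $t\mapsto H(x+td)$ belongs to $\partial H(x+td)d$ wherever it exists. Thus
$$\|q'(t)\|\le\sigma_H(2t)/t^2=O(t^{\rho-1})$$
for almost every small $t>0$, uniformly in $d$. Integration shows that $H'(x;d)=q(0+)$ exists and that $q(t)-H'(x;d)=O(t^\rho)$, uniformly in $d$. ∎

Let $0<r\le\delta$, and let $g$ be Lipschitz on $\mathbb B_\Sigma(x,r)$. Define
$$\begin{aligned}\varepsilon(r)&=\sup\{\|V\alpha-c_\alpha(x)\alpha\|\mid\alpha\text{ active},\ y\in\mathbb B_\Sigma(x,r),\ V\in\partial g(y)\},\\ \eta(r)&=\sup\{|c_\alpha(y)-c_\alpha(x)|\mid\alpha\text{ active},\ y\in\mathbb B_\Sigma(x,r)\},\\ \Delta(r)&=r\,\eta(r)+r^2\varepsilon(r).\end{aligned}\tag{10}$$
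All three are zero if no root is active. In this section, $C$ denotes positive constants that depend only on $x$ and the data in (S1)–(S3), and never on $g$ or $r$.

The quantity $\varepsilon(r)$ involves only active roots. The next lemma shows that it controls $g$ along every component containing such a root.

**Lemma 6.** *Let $g$ and $r$ be as above, and suppose that $\mathcal R^j$ contains an active root. Then the active roots in $\mathcal R^j$ span $\operatorname{span}\mathcal R^j$. Moreover, there is a number $b_j$ with the following properties.*

*(a) $|c_\alpha(x)-b_j|\le C\varepsilon(r)$ for all active $\alpha\in\mathcal R^j$.*

*(b) $\|V\xi-b_j\xi\|\le C\varepsilon(r)\|\xi\|$ for all $\xi\in\operatorname{span}\mathcal R^j$, $y\in\mathbb B_\Sigma(x,r)$, and $V\in\partial g(y)$.*

*(c) $|c_\beta(y)-b_j|\le C\varepsilon(r)+\eta(r)$ for all $\beta\in\mathcal R^j$ and all regular $y\in\mathbb B_\Sigma(x,r)$.*

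*Proof.* Let $S$ be the span of the active roots in $\mathcal R^j$. Suppose that an inactive root $\beta$ is not orthogonal to some active $\alpha\in\mathcal R^j$. Then $s_\beta\alpha=\alpha-2\langle\alpha,\beta\rangle\beta$ is, up to sign, an active root of $\mathcal R^j$, and so $\beta\in S$. Thus every root of $\mathcal R^j$ lies in $S$ or in $S^\perp$. Connectedness puts them all in $S$.

(a) Let $W_x$ be the stabilizer of $x$ in $W$. The convex set $\partial g(x)$ is invariant under conjugation by $W_x$. By averaging, it contains an element $\bar V$ that commutes with $W_x$. If $\beta$ is inactive, then $\bar V$ commutes with $s_\beta$, so $\bar V\beta=t_\beta\beta$ for some number $t_\beta$. For active $\alpha$ put $t_\alpha=c_\alpha(x)$. Then
$$\|\bar V\alpha-t_\alpha\alpha\|\le\varepsilon(r)\qquad\text{for every }\alpha\in\mathcal R.$$
Let $\alpha,\beta$ be distinct nonorthogonal roots, and write $\beta-2\langle\alpha,\beta\rangle\alpha=\pm\zeta$ with $\zeta\in\mathcal R$. Applying $\bar V-t_\zeta I$ to this relation gives
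$$\|(t_\beta-t_\zeta)\beta-2\langle\alpha,\beta\rangle(t_\alpha-t_\zeta)\alpha\|\le4\varepsilon(r).$$
Since $\alpha$ and $\beta$ are linearly independent, $|t_\alpha-t_\beta|\le C\varepsilon(r)$. By connectedness, (a) holds with $b_j$ equal to any one of the numbers $t_\alpha$, $\alpha\in\mathcal R^j$.

(b) For active roots $\xi\in\mathcal R^j$, this follows from (a) and (10). These roots span $\operatorname{span}\mathcal R^j$.

(c) For active $\beta$, use (a) and the definition of $\eta(r)$. For inactive $\beta$, (9) and (N2) show that $c_\beta(y)\beta$ is a convex combination of vectors $V\beta$ with $V\in\partial g(y')$ and $y'\in[y,s_\beta y]\subset\mathbb B_\Sigma(x,r)$. Now apply (b). ∎

The main estimate is the following.

**Theorem 7.** *There are $r_0>0$ and $C>0$, depending only on $x$ and the data in (S1)–(S3), with the following property. If $0<r\le r_0$ and the symmetric map $g$ is Lipschitz on $\mathbb B_\Sigma(x,2r)$, then*
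$$\sigma_g(r)\le\sigma_F(r)\le\sigma_g(r)+C\Delta(r),\qquad\Delta(r)\le C\sigma_F(2r).\tag{11}$$

*Proof.* Let $\mathbb U$ be the sum of the spaces $\mathbb E_\alpha$ over the active roots. The orbit $Kx$ is a compact submanifold with tangent space $\mathbb U$ at $x$. By (4), $v\mapsto\exp(A_v)x$, $v\in\mathbb U$, is a chart of $Kx$ at $x$. Choose $r_0\le\min\{1,\delta/2\}$ so that every $x'\in Kx$ with $\|x'-x\|<2r_0$ has the form
$$x'=\exp(A_v)x,\qquad v\in\mathbb U,\quad\|v\|\le C\|x'-x\|.\tag{12}$$
By Lemma 2(b), $F$ is Lipschitz on $\mathbb B(x,2r)$.

Let $y\in\mathbb B_\Sigma(x,r)$ be a regular point at which $g$ is differentiable, and let $Y=ky$ with $k\in K$. Lemma 2(a) gives the identity
$$k^{-1}\big[F(Y)-F(x)-\nabla F(Y)(Y-x)\big]=R(y)+E(y,k),\tag{13}$$
where
$$\begin{aligned}R(y)&=g(y)-g(x)-\nabla g(y)(y-x),\\ E(y,k)&=\nabla F(y)(k^{-1}x-x)-\big(k^{-1}g(x)-g(x)\big).\end{aligned}$$
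By (N1) and continuity, such points $y$ suffice to compute $\sigma_g(r)$, $\varepsilon(r)$, and $\eta(r)$. Taking $k=I$ gives $\sigma_g(r)\le\sigma_F(r)$.

*Step 1: the bound for $\Delta(r)$.* Fix an active root $\alpha$ and a unit vector $v\in\mathbb E_\alpha$ with $A_vv=-\alpha$. Take $k^{-1}=\exp(tA_v)$ with $t=r/|\alpha(x)|\le1$. By (5), $\|k^{-1}x-x\|\le r$, and hence $\|Y-x\|=\|y-k^{-1}x\|<2r$. By (5) and (8),
$$E(y,k)=\alpha(x)(\cos t-1)\big[\nabla g(y)\alpha-c_\alpha(x)\alpha\big]+\alpha(x)(\sin t)\big[c_\alpha(y)-c_\alpha(x)\big]v.$$
The first term and $R(y)$ lie in $\Sigma$, while $v\perp\Sigma$. Also $\sin t\ge t/2$ and $1-\cos t\ge t^2/3$. Thus (13) yields
$$\frac r2|c_\alpha(y)-c_\alpha(x)|\le\sigma_F(2r),$$
$$\frac{r^2}{3|\alpha(x)|}\|\nabla g(y)\alpha-c_\alpha(x)\alpha\|\le\sigma_F(2r)+\sigma_g(r)\le2\sigma_F(2r).$$
Taking suprema gives $\Delta(r)\le C\sigma_F(2r)$.

*Step 2: a linear approximation.* Let $\mathbb F$ be the sum of those $\mathbb E^j$ for which $\mathcal R^j$ contains an active root. Let $T$ be the linear map that equals $b_jI$ on each such $\mathbb E^j$ and vanishes on $\mathbb F^\perp$. By (S3), $T$ commutes with $K$ and with $\mathfrak k$. Formula (8) and Lemma 6(b), (c) give
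$$\|(\nabla F(y)-T)h\|\le C\big(\varepsilon(r)+\eta(r)\big)\|h\|\qquad(h\in\mathbb F).\tag{14}$$
Both $x$ and $g(x)$ are orthogonal to all inactive roots, so they lie in $\mathbb E^0\oplus(\mathbb F\cap\Sigma)$. Write $g(x)-Tx=p^0+p^1$ with $p^0\in\mathbb E^0$ and $p^1\in\mathbb F\cap\Sigma$. For active $\alpha\in\mathcal R^j$,
$$\alpha(p^1)=(c_\alpha(x)-b_j)\alpha(x).$$
The active roots span $\mathbb F\cap\Sigma$, so Lemma 6(a) gives
$$\|p^1\|\le C\varepsilon(r).\tag{15}$$

*Step 3: the upper bound for $\sigma_F(r)$.* By (N1), it suffices to consider points $Y\in\mathbb B(x,r)\setminus Z$ at which $F$ is differentiable. Write $Y=ky$ with $y=\gamma(Y)$. By (7) and Lemma 2(a), identity (13) applies. Moreover,
$$\|k^{-1}x-x\|\le\|k^{-1}x-y\|+\|y-x\|<2r.$$
By (12), $k^{-1}x=\exp(A_v)x$ with $v\in\mathbb U$ and $\|v\|\le Cr$. Then (6) gives $k^{-1}g(x)=\exp(A_v)g(x)$.

Put $Q=\exp(A_v)-I-A_v$. This operator has norm at most $Cr^2$, vanishes on $\mathbb E^0$, preserves $\mathbb F$, and commutes with $T$. Therefore
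$$\begin{aligned}E(y,k)&=\big[\nabla F(y)A_vx-A_vg(x)\big]+\big[\nabla F(y)Qx-Qg(x)\big]\\ &=\sum_{\alpha\text{ active}}\alpha(x)\big[c_\alpha(y)-c_\alpha(x)\big]v_\alpha+(\nabla F(y)-T)Qx-Qp^1.\end{aligned}$$
The sum has norm at most $Cr\eta(r)$. Since $Qx\in\mathbb F$, (14) and (15) bound the other two terms by $Cr^2(\varepsilon(r)+\eta(r))$. As $r\le1$, we obtain $\|E(y,k)\|\le C\Delta(r)$. Now (13) gives the remaining inequality in (11). ∎

**Theorem 8.** *Let $g$ be symmetric, $x\in\Sigma$, and $\rho>0$.*

*(a) If $\rho\le1$, then $F$ is $\rho$-order semismooth at $x$ if and only if $g$ is.*

*(b) If $\rho>1$, then $F$ is $\rho$-order semismooth at $x$ if and only if $g$ is and every active root $\alpha$ satisfies the following two conditions:*

- **(C1)** *$V\alpha=c_\alpha(x)\alpha+O(\|y-x\|^{\rho-1})$ as $y\to x$ in $\Sigma$, uniformly in $V\in\partial g(y)$;*
- **(C2)** *$\alpha(g'(x;d))=c_\alpha(x)\alpha(d)$ for all $d\in\Sigma$.*

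*Proof.* By Lemma 2(b), we may assume that $g$ and $F$ are Lipschitz near $x$. By Lemma 5 and Theorem 7, $F$ is $\rho$-order semismooth at $x$ if and only if $g$ is and
$$\varepsilon(r)=O(r^{\rho-1}),\qquad\eta(r)=O(r^\rho).\tag{16}$$

(a) The function $\varepsilon$ is bounded, and $\eta(r)=O(r)$ because $c_\alpha$ is Lipschitz near $x$ for active $\alpha$. So (16) always holds when $\rho\le1$.

(b) The first condition in (16) is (C1). If $g$ is $\rho$-order semismooth at $x$, then Lemma 5 gives
$$\alpha(x+d)\big[c_\alpha(x+d)-c_\alpha(x)\big]=\big[\alpha(g'(x;d))-c_\alpha(x)\alpha(d)\big]+O(\|d\|^{1+\rho}).$$
The bracket on the right is positively homogeneous of degree one in $d$. Since $\rho>1$, it is $O(\|d\|^\rho)$ only if it vanishes identically. Hence the second condition in (16) is equivalent to (C2). ∎

For circular cones the criterion takes a simple geometric form.

**Corollary 9.** *Let $f:\mathbb R\to\mathbb R$, $z\in\mathbb R^n$, $\lambda_i=\lambda_i(z)$, and $\rho>0$.*

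*(a) Suppose that $\rho\le1$, or $z_2=0$, or $n=2$. Then $f^{\mathcal L_\theta}$ is $\rho$-order semismooth at $z$ if and only if $f$ is $\rho$-order semismooth at $\lambda_1$ and $\lambda_2$.*

*(b) Suppose that $\rho>1$, $z_2\ne0$, and $n\ge3$. Then $f^{\mathcal L_\theta}$ is $\rho$-order semismooth at $z$ if and only if $f$ is $\rho$-order semismooth at $\lambda_1$ and $\lambda_2$, is differentiable at both points, and*
$$f'(\lambda_1)=f'(\lambda_2)=\frac{f(\lambda_2)-f(\lambda_1)}{\lambda_2-\lambda_1}.\tag{17}$$

*(c) Suppose that $z_2\ne0$, $n\ge3$, and $f$ is Lipschitz near $\lambda_1$ and $\lambda_2$. If (17) fails, or one of the derivatives does not exist, then $\sigma_{f^{\mathcal L_\theta}}(r)\ge cr^2$ for some $c>0$ and all small $r$.*

*Proof.* Take $\alpha=(0,\bar z_2)$, $\Sigma=\operatorname{span}\{e,\alpha\}$, $x=z$, and $g=f^{\mathcal L_\theta}|_\Sigma$. The closed half-plane $\{\alpha(y)\ge0\}$ consists of the points $y=t_1u_z^1+t_2u_z^2$ with $t_1\le t_2$, and there
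$$g(y)=f(t_1)u_z^1+f(t_2)u_z^2.\tag{18}$$
On the other half-plane $g$ is obtained by reflection. Hence $g$ is Lipschitz near $z$ if and only if $f$ is Lipschitz near $\lambda_1$ and $\lambda_2$. We may assume this.

At differentiability points with $t_1<t_2$,
$$g(y)-g(z)-\nabla g(y)(y-z)=\sum_{i=1}^2\big[f(t_i)-f(\lambda_i)-f'(t_i)(t_i-\lambda_i)\big]u_z^i.$$
By (N1) and Lemma 5, $\rho$-order semismoothness of $f$ at both points implies that of $g$ at $z$. Conversely, let $t_i\ne\lambda_i$ be a differentiability point of $f$ near $\lambda_i$. Choose the other coordinate to be a differentiability point within $2|t_i-\lambda_i|$ of its value at $z$, with $t_1<t_2$. Then $\|y-z\|=O(|t_i-\lambda_i|)$, and orthogonality of $u_z^1,u_z^2$ gives the reverse implication.

If $z_2=0$ or $n=2$, there is no active root. Thus (a) follows from Theorem 8.

Now let $z_2\ne0$ and $n\ge3$, and let $a$ be the quotient in (17). Since $\alpha=\tan\theta\,u_z^2-\cot\theta\,u_z^1$, formula (18) gives $c_\alpha(z)=a$ and
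$$\|\nabla g(y)\alpha-a\alpha\|^2=\cos^2\theta\,(f'(t_1)-a)^2+\sin^2\theta\,(f'(t_2)-a)^2.$$
If $\varepsilon(r)\to0$, then $f'(t)\to a$ as $t\to\lambda_i$ through differentiability points. As $f$ is Lipschitz, this implies that $f'(\lambda_i)$ exists and equals $a$. So if (17) fails, the monotone function $\varepsilon$ is bounded away from zero. Theorem 7 then gives (c), and with it the necessity in (b).

For sufficiency in (b), Lemma 5 and (17) give
$$f(t)-f(\lambda_i)-a(t-\lambda_i)=O(|t-\lambda_i|^{1+\rho}).$$
Subtracting the semismoothness estimate yields $f'(t)=a+O(|t-\lambda_i|^\rho)$. Hence $V=aI+O(\|y-z\|^\rho)$ for $V\in\partial g(y)$, and (C1) and (C2) both hold. ∎

**Corollary 10.** *Let $f:\mathbb R\to\mathbb R$ and $\rho>1$.*

*(a) Let $X$ be an element of a simple Euclidean Jordan algebra that is not a multiple of the identity. The Löwner operator of $f$ is $\rho$-order semismooth at $X$ if and only if $f$ is $\rho$-order semismooth at every eigenvalue of $X$ and there is an affine function $\ell$ with $f=\ell$ and $f'=\ell'$ at every eigenvalue.*

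*(b) Let $f$ be odd, and let $X\ne0$ be a real or complex $m\times n$ matrix with $m\le n$ and $n\ge2$. The operator that applies $f$ to the singular values is $\rho$-order semismooth at $X$ if and only if the conditions in (a) hold at all $m$ singular values of $X$, with $\ell$ linear.*

*Proof.* Here $g(y)=(f(y_1),\dots,f(y_m))$, and $x$ lists the eigenvalues or singular values in decreasing order. The map $g$ is $\rho$-order semismooth at $x$ if and only if $f$ is so at each $x_i$. Since $\nabla g$ is diagonal, (C1) implies, as in Corollary 9, that $f'(x_i)=c_\alpha(x)$ whenever an active root $\alpha$ has a nonzero $i$th coordinate.

In (a), the pairs $\{i,j\}$ with $x_i\ne x_j$ form a connected graph on $\{1,\dots,m\}$. So all $f'(x_i)$ equal one number $a$, and $f(x_i)-ax_i$ does not depend on $i$.

In (b), if $m=1$, the active root $e_1$ gives $f'(x_1)=f(x_1)/x_1$. If $m\ge2$, the roots $(e_1+e_j)/\sqrt2$ are all active. So all $f'(x_i)$ equal one number $a$, and the numbers $p_i=f(x_i)-ax_i$ satisfy $p_1+p_j=0$ for $j\ge2$. Also $p_1=p_j$, because either $x_1=x_j$ or $(e_1-e_j)/\sqrt2$ is active. Thus all $p_i$ vanish.

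Conversely, the stated conditions give $c_\alpha(x)=\ell'$ for all active roots. As in Corollary 9, they also give $V=\ell'I+O(\|y-x\|^\rho)$ for $V\in\partial g(y)$. Theorem 8 applies. ∎

*Remark 11.* Theorem 8(a) recovers the corresponding results of [1, 5–9], and the cases $\rho\le1$ and $z_2=0$ of Corollary 9(a) are in [1]. The new content lies in Theorem 7 and in the criteria for $\rho>1$. They show in particular that the bound $\min\{1,\rho\}$ in [1, Theorem 9(a)] cannot simply be dropped. For example, $f(t)=\max\{t,0\}$ is semismooth of every order. Yet for $n\ge3$ and $z_2\ne0$, the map $f^{\mathcal L_\theta}$ is semismooth of some order greater than one at $z$ exactly when $\lambda_1(z)\lambda_2(z)>0$.

## 4. $\rho$-Order $B$-Differentiability

We now remove the restriction $\rho\le1$ from the $B$-differentiability theorem of [9]. Unlike (C1), the resulting conditions involve only $g(x)$ and $g'(x;\cdot)$.

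**Theorem 12.** *Let $g$ be symmetric, $x\in\Sigma$, and $\rho>0$. Then $F$ is $\rho$-order $B$-differentiable at $x$ if and only if $g$ is and, when $\rho>1$, every active root $\alpha$ satisfies (C2) and*

- **(C3)** *$g'(x;d+s\alpha)=g'(x;d)+s\,c_\alpha(x)\alpha$ for all $d\in\Sigma$ and $s\in\mathbb R$.*

*Proof.* In both directions, write $\phi=g'(x;\cdot)$. This map is Lipschitz, is positively homogeneous, and commutes with $W_x$.

"$\Leftarrow$" Choose $r$ so small that the balls of radius $r$ about the distinct points of $Wx$ are disjoint. Define a symmetric map $\tilde g$ by
$$\tilde g(wy)=w\big[g(x)+\phi(y-x)\big]\qquad(w\in W,\ y\in\mathbb B_\Sigma(x,r)),$$
and by $\tilde g=0$ off these balls. Let $\tilde F$ be its spectral operator.

Since $\nabla\phi(d)d=\phi(d)$ at differentiability points, $\sigma_{\tilde g}$ vanishes for small radii. If $\rho>1$, then (C3) and (C2) show that $\tilde g$ satisfies (C1) and (C2). By Theorem 8 and Lemma 5, $\tilde F$ is $\rho$-order $B$-differentiable at $x$. Finally, (7) gives
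$$\|F(Y)-\tilde F(Y)\|=\|g(\gamma(Y))-\tilde g(\gamma(Y))\|=O(\|Y-x\|^{1+\rho}).$$
Together with Lemma 2(b), this proves the claim for $F$.

"$\Rightarrow$" The restriction $g=F|_\Sigma$ is $\rho$-order $B$-differentiable at $x$. Suppose that $\rho>1$. Fix an active root $\alpha$ and a unit vector $v\in\mathbb E_\alpha$ with $A_vv=-\alpha$. Put $\Phi=F'(x;\cdot)$ and $c=c_\alpha(x)$. For $d\in\Sigma$ and $s\in\mathbb R$,
$$F\big(\exp(stA_v)(x+td)\big)=\exp(stA_v)g(x+td).$$
Differentiating at $t=0+$ gives $\Phi(d+s\alpha(x)v)=\phi(d)+sc\,\alpha(x)v$. Since $\alpha(x)\ne0$,
$$\Phi(d+sv)=\phi(d)+sc\,v\qquad(d\in\Sigma,\ s\in\mathbb R).\tag{19}$$

Let $Y(t)=\exp(tA_v)(x+td)$ with $t\downarrow0$. Using (5), (19), and $g(x+td)=g(x)+t\phi(d)+o(t^2)$, we obtain
$$\begin{aligned}\Phi(Y(t)-x)&=t\phi\Big(d-\frac t2\alpha(x)\alpha\Big)+\big[tc\,\alpha(x)+t^2c\,\alpha(d)\big]v+O(t^3),\\ F(Y(t))-F(x)&=t\phi(d)-\frac{t^2}2c\,\alpha(x)\alpha+\big[tc\,\alpha(x)+t^2\alpha(\phi(d))\big]v+o(t^2).\end{aligned}$$
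The left-hand sides differ by $o(t^2)$, because $\rho>1$. Comparing the components along $v$ gives (C2). Comparing the components in $\Sigma$ gives
$$\phi\Big(d-\frac t2\alpha(x)\alpha\Big)=\phi(d)-\frac t2\alpha(x)c\,\alpha+o(t)\qquad\text{for every }d\in\Sigma.$$
Thus the Lipschitz map $s\mapsto\phi(d+s\alpha)$ has a one-sided derivative equal to $c\alpha$ at every point. Its derivative is then $c\alpha$ almost everywhere, and integration gives (C3). ∎

## 5. Final Remarks

For the operators in Corollaries 9 and 10, the order of semismoothness of the scalar function is either inherited in full or cut down to one. One might expect the same for every spectral operator, with (C3) in place of (C1). The following example shows that this is false, even for the symmetry group of the circular cone.

*Example 13.* Let $n\ge3$ and $\tau\ge0$. Put $\psi(p)=\exp(-1/p^2)$ for $p\ne0$ and $\psi(0)=0$. Define
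$$\chi(p,q)=|p|^\tau\min\{|q|,\psi(p)\},\qquad F(z)=\chi(z_1,\|z_2\|-1)\,e,$$
where $|p|^0=1$. Let $\alpha$ be a unit vector orthogonal to $e$, let $x=\alpha$, and let $g$ be the restriction of $F$ to $\Sigma=\operatorname{span}\{e,\alpha\}$. Then:

- (a) $g$ is $\rho$-order semismooth at $x$ for every $\rho>0$;
- (b) $F$ is $\rho$-order $B$-differentiable at $x$ for every $\rho>0$;
- (c) $F$ is $\rho$-order semismooth at $x$ if and only if $\rho\le1+\tau$.

To verify this, note that $g(x+pe+q\alpha)=\chi(p,q)e$ for small $p$ and $q$. Almost everywhere,
$$|\partial_p\chi|\le\tau|p|^{\tau-1}\psi(p)+|p|^\tau|\psi'(p)|,\qquad|\partial_q\chi|=\begin{cases}|p|^\tau,&|q|<\psi(p),\\0,&|q|>\psi(p).\end{cases}$$
So $g$ is Lipschitz near $x$. Each of $\chi$, $p\,\partial_p\chi$, and $q\,\partial_q\chi$ is $O(|p|^N)$ for every $N$, which gives (a) by Lemma 5. Since $c_\alpha\equiv0$ and $g'(x;\cdot)=0$, Theorem 12 gives (b). Finally, $\eta(r)=0$ and $\varepsilon(r)=r^\tau$ for small $r$. By Theorem 7, $\sigma_F(r)$ lies between positive multiples of $r^{2+\tau}$, which gives (c).

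Condition (C2) cannot be omitted from Theorem 8 either. At the same base point, a symmetric map equal to $y\mapsto y_1\alpha$ near $x$ is semismooth of every order and satisfies (C1), but it violates (C2).

Theorem 7 also has a direct meaning for Newton's method. Let $g$ be Lipschitz near $x$, and let $G$ be the sum of $F$ and an affine map. Assume that $G(x)=0$ and that every element of $\partial G(x)$ is invertible. A Newton step $Y^+=Y-V^{-1}G(Y)$ with $V\in\partial G(Y)$ satisfies
$$Y^+-x=-V^{-1}\big[G(Y)-G(x)-V(Y-x)\big],$$
and $\sigma_G=\sigma_F$. For small $r$, the largest error after one step from $\mathbb B(x,r)$ therefore lies between positive multiples of $\sigma_F(r)$. The estimate (11) bounds this error from both sides in terms of $g$ alone.
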